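# The Optimal Polynomial-Time Regret of Spectral Q-learning with Mixed Frequency Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mobile health study, a sensor may be read many times between two treatment decisions. We ask how well a policy can be learned from $n$ transitions, uniformly in the number of readings. The eigenvalues of the readings decay like $e^{-\zeta k}$, and the optimal Q-function depends on them through a few unknown linear summaries. With unlimited computation, the regret decays polynomially in $n$. We show that the best regret attainable in polynomial time is
$$\exp\{-\Theta(\sqrt{\zeta\log n\,\log\log n})\}.$$
The upper bound is unconditional and needs neither Bellman completeness nor a transition density. It is attained by combining principal component analysis (PCA) with elimination on the binary digits of the scores. The lower bound assumes the exponential hardness of learning with errors. We also prove, unconditionally, that statistical query methods cannot improve on $\exp\{-O(\sqrt{\zeta\log n})\}$.

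## 1 Introduction

A glucose monitor reports every few minutes, whereas insulin decisions may be hours apart. The state at each decision therefore contains a long and strongly correlated vector of readings. Gao, Shi and Song (2023) proposed to compress this vector by PCA before running neural fitted Q-iteration. Under exponential eigenvalue decay, they obtained a regret bound with a polynomial estimation error and recommended about $\log n$ components. Their analysis assumes that each network is fitted to global optimality, and its constants can depend on the number of readings.

Their experiments point to a further question. A trainable bottleneck layer can find the directions that matter for treatment, while PCA only finds those with large variance. Yet the bottleneck performed worse than PCA. Suppose that a few linear summaries really are sufficient. How much can a computationally feasible method gain from this structure, and how many components should it keep? We answer both questions, with the regret determined up to a constant in the exponent.

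In reinforcement learning (RL), infinite-horizon treatment regimes were studied by Luckett et al. (2020), among others. Fan et al. (2020) analyzed deep Q-learning through the regression theory of Schmidt-Hieber (2020), assuming global optimization and Bellman completeness. Xie and Jiang (2021) removed completeness under a bound on the transition density, by a tournament that enumerates the function class. Foster et al. (2022) showed that ordinary concentrability does not suffice for this purpose.

In functional data analysis, Laber and Staicu (2018) used principal components for single-stage decisions, and Chen, Hall and Müller (2011) obtained polynomial rates for index models. Without an index structure, all polynomial rates fail (Mas, 2012; Liu, 2026). For Lipschitz targets and exponential decay, the minimax regression error is $\exp\{-\Theta(\sqrt{\log n})\}$ (Adcock, Maier and Parhi, 2025). We know of no earlier polynomial-time guarantee of better order that is uniform over Lipschitz links and designs.

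In learning theory, Song, Zadik and Bruna (2021) proved that periodic single-index functions of isotropic Gaussian inputs are cryptographically hard to learn. They built on the continuous learning with errors problem of Bruna et al. (2021); see also Gupte, Vafa and Vaikuntanathan (2022). Damian et al. (2024) and Latourelle-Vigeant and Misiakiewicz (2026) give statistical query and low-degree bounds for index models under rotation-invariant designs. These results do not identify the optimal rate under a decaying spectrum.

The table summarizes our results. All bounds are uniform in the number of readings.

| Procedures | Best worst-case regret | Hardness assumption |
|---|---|---|
| Unrestricted | at most $n^{-c}$ | none |
| Polynomial time | $\exp\{-\Theta(\sqrt{\zeta\log n\log\log n})\}$ | lower bound only |
| Statistical query | at least $\exp\{-O(\sqrt{\zeta\log n})\}$ | none |

On the methodological side, we give an algorithm that runs in time $n^{1+o(1)}$ once the scores are computed. Its worst-case regret is eventually smaller than every fixed power of the best statistical query regret. On the theoretical side, we show that its rate is optimal in polynomial time, and that the number of components needed is of order $\sqrt{\log n\log\log n/\zeta}$.

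Several tools come from earlier work. The elimination step adapts the parity algorithm of Blum, Kalai and Wasserman (2003) and its agnostic version by Kalai, Mansour and Verbin (2008). The boosting step is of the type used by Hébert-Johnson et al. (2018). The lower bound uses the exchange of dimension for modulus of Brakerski et al. (2013). We add three ingredients:

- an encoding of index functions on a finite group;
- a damped Q-iteration that uses the multiplicative structure of characters in place of completeness;
- a Riesz-product reduction that produces an exactly specified decision process.

Section 2 describes the setting and Section 3 the algorithm. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Preliminary

### 2.1 Data and Notations

A state is $S=(X,Z)$. The low-frequency part is $X\in[0,1]^{m_0}$. The high-frequency part is $Z\in\mathbb R^m$, with Euclidean norm $\|Z\|\le1$. The dimension $m$ is arbitrary and may depend on $n$. The action set is $\mathcal A=\{0,\dots,|\mathcal A|-1\}$, the discount factor is $\gamma\in[0,1)$, and rewards are scaled so that $|Y|\le1-\gamma$.

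We observe $n$ independent copies of $(S,A,Y,S')$, where $(S,A)\sim\sigma$ and $S'$ is the next state. Stationary, geometrically $\beta$-mixing trajectories reduce to this case, at the same rates, by keeping one transition in every $\lceil\log^2n\rceil$.

We write $\|\cdot\|_p$ for the norm of $L^p(\sigma)$, and $\ell_n=\log n\,\log\log n$. The eigenvalues of $G=E(ZZ^T)$ are $\lambda_1\ge\lambda_2\ge\cdots$. For centered readings, $G$ is the covariance matrix.

### 2.2 Policies and Value Functions

The system is a Markov decision process. Its Bellman optimality operator is
$$\mathcal Tf(s,a)=E\{Y+\gamma\max_{a'}f(S',a')\mid S=s,A=a\}.$$
The optimal Q-function satisfies $Q^*=\mathcal TQ^*$ and $|Q^*|\le1$. Let $V^\pi$ be the discounted value of a policy $\pi$, and let $V^*=\max_aQ^*(\cdot,a)$. For an initial distribution $\mu$, the regret is
$$\operatorname{Reg}(\pi)=E_\mu\{V^*(S_0)-V^\pi(S_0)\}.$$

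### 2.3 Bottleneck Functions and Computation

Fix $d\ge1$ and $H\ge1$, and put $r=m_0+d$. A *bottleneck function* has the form
$$(x,z)\mapsto g(x,Bz),\qquad B\in\mathbb R^{d\times m},\quad\|B\|_{\rm op}\le1,$$
where the link $g:[-1,1]^r\to[-H,H]$ is $H$-Lipschitz. Let $\mathcal G$ be the uniform closure of the convex hull of these functions. It contains networks of any depth that apply a bounded Lipschitz map after a linear bottleneck of width $d$. It also contains mixtures of such networks with different bottlenecks.

A procedure has *time exponent* $C$ if training, and each later choice of an action, take at most $(nm)^C$ bit operations. It may be randomized, and it accesses real inputs through their binary digits.

A *statistical query procedure* with exponent $C$ (Kearns, 1998) adaptively submits at most $n^C$ functions $f(S,A,Y,S')\in[-1,1]$. Each is answered by some number within $n^{-C}$ of its expectation. This covers polynomially many gradient steps on any polynomial-size network, provided the gradients are bounded and the guarantee tolerates errors of that size.

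## 3 Spectral Elimination Q-Iteration

Let $q$ be a power of $4$ with $|\mathcal A|\le q<n$, and set $\alpha=q^{-1/2}$. Split the data into blocks $0,\dots,q$ of size $n'=\lfloor n/(q+1)\rfloor$. We write $P_n$ for the average over the block in use.

Let $\hat U$ contain the leading $\kappa$ eigenvectors of the sample second-moment matrix of block $0$. If $m<\kappa$, first pad $Z$ with zeros. Put $v(s)=(x,\hat U^Tz)$, and round it to an integer vector $\bar u(s)$ with $\|\alpha\bar u(s)-v(s)\|_\infty\le\alpha$. The code of a state-action pair is
$$u(s,a)=(\bar u(s),a)\bmod q\ \in\ \mathbb G=\mathbb Z_q^{m_0+\kappa+1}.$$
We identify a function on $\mathbb G$ with its composition with $u$.

The characters of $\mathbb G$ are the functions $\chi(u)=e^{2\pi\mathrm i\langle w,u\rangle/q}$. We will show that $Q^*$ is close to a combination of characters with moderate total weight. Searching over all characters is too expensive, so we use a weaker subroutine.

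**Definition 3.1.** Let $\mathcal H$ be a finite set of functions $\mathbb G\to[-1,1]$. A *weak learner* with threshold $\theta$ and edge $\eta\le1/2$ takes points $U_i\in\mathbb G$ and weights $e_i\in[-1,1]$, and returns some $h\in\mathcal H$. Whenever $\max_\chi|P_n[e\chi(U)]|\ge\theta$, it must achieve $P_n[e\,h(U)]\ge\eta$ with probability at least $1-1/n$.

**Algorithm 1 (Spectral Elimination Q-Iteration).** The inputs are $\kappa$, $q$, an even integer $p$, and a weak learner with threshold $\theta=\alpha^{rp}$ and edge $\eta$. Set $Q_0=0$. For $k=0,\dots,q-1$, perform the following steps on block $k+1$.

1. Set $U_i=u(S_i,A_i)$, $R_i=Y_i+\gamma\max_aQ_k(S_i',a)$ and $g=0$.
2. For each $j=0,\dots,p-1$, call the weak learner with
$$e_i=\tfrac12\{R_i-g(U_i)\}\,Q_k(U_i)^j.$$
If a call returns $h$ with $P_n[e\,h(U)]\ge\eta$, replace $g$ by $g+2\eta Q_k^jh$, clip it to $[-1,1]$, and restart this step.
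3. Let $Q_{k+1}$ be $(1-\alpha)Q_k+\alpha g$, rounded toward zero to a multiple of $\alpha^2$.

Return the policy $\hat\pi$ that is greedy for $Q_q$.

Each function is stored as the list of updates that created it. Step 2 need not approximate $\mathcal TQ_k$, which may be very irregular. It only makes the residual nearly orthogonal to $(Q_k-Q^*)^{p-1}$. This is enough for Step 3 to move toward $Q^*$ in $L^p(\sigma)$.

To construct the weak learner, list the binary digits of $u\in\mathbb G$ coordinate by coordinate, least significant digit first. Fix a number of levels $L$, and put $b=\lceil L^{-1}\log_2|\mathbb G|\rceil$. Let $\mathbb G_l$ consist of the elements whose first $lb$ digits vanish. These are subgroups, with $\mathbb G_0=\mathbb G$ and $\mathbb G_L=\{0\}$. The next $b$ digits label the cosets of $\mathbb G_l$ in $\mathbb G_{l-1}$.

**Algorithm 2 (Elimination).** Put $\eta=\theta^{2^L}/2$. A trial starts from $U_i^0=U_i$ and $e_i^0=e_i$. For $l=1,\dots,L$, treat each coset $c$ of $\mathbb G_l$ in $\mathbb G_{l-1}$ as follows.

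1. Draw $I$ uniformly from $\{i:U_i^{l-1}\in c\}$. Store the pivot $y_l(c)=U_I^{l-1}$ and a random sign $\varsigma_l(c)$ with mean $e_I^{l-1}$. If the coset contains no point, store any element of $c$ and the sign $+1$.
2. For the points in $c$, set $U_i^l=U_i^{l-1}-y_l(c)$ and $e_i^l=e_i^{l-1}\varsigma_l(c)$.

The stored tables define a function $h$. Given any $u\in\mathbb G$, subtract pivots in the same way and multiply the $L$ signs encountered. Run $\lceil\eta^{-1}\log n\rceil$ independent trials, and return the $h$ with the largest $P_n[e\,h(U)]$.

A histogram with polynomially many cells can resolve $O(\log n)$ digits. Algorithm 2 resolves that many at each level, at the cost of squaring the correlation. We can afford $L\asymp\log\log n$ levels, which is the source of the improved rate.

## 4 Asymptotic Properties

We impose three conditions on the model.

**Assumption 4.1.** For constants $\Lambda\ge1$ and $\zeta>0$, we have $\lambda_k\le\Lambda e^{-\zeta k}$ for all $k$.

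**Assumption 4.2.** There is a constant $\omega\ge2$ such that, for every deterministic policy $\pi$, the laws of $(S',\pi(S'))$ and $(S_0,\pi(S_0))$ are at most $\omega\sigma$. Here $S'$ is the next state in a data tuple, and $S_0\sim\mu$.

**Assumption 4.3.** $Q^*(\cdot,a)\in\mathcal G$ for every $a\in\mathcal A$.

Assumption 4.1 is the spectral condition of Gao et al. (2023). We do not need their consistency condition on individual eigenvectors.

Assumption 4.2 holds in a stationary trial in which every action has probability at least $1/\omega$, with $\mu$ the stationary law. It allows singular transitions, such as those created by overlapping windows of readings.

Assumption 4.3 restricts only $Q^*$. Completeness would also restrict $\mathcal Tf$ for other functions $f$.

Let $\mathcal M$ be the class of all models, with any $m$, that satisfy these assumptions for fixed $(m_0,d,H,|\mathcal A|,\gamma,\omega,\Lambda,\zeta)$. Let $p\ge2$ be the smallest even integer such that
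$$\gamma\omega^{1/p}\le1-\tau,\qquad\tau=(1-\gamma)/2.\tag{1}$$

**Theorem 4.4 (Regret in Polynomial Time).** Run Algorithms 1 and 2 with
$$\kappa=\big\lfloor\tfrac13\sqrt{\ell_n/\zeta}\big\rfloor,\qquad L=\big\lfloor\tfrac14\log_2\log n\big\rfloor,$$
and with $q$ the smallest power of $4$ that is at least $e^{\zeta\kappa}$. For all sufficiently large $n$,
$$\sup_{\mathcal M}E\operatorname{Reg}(\hat\pi)\le\exp\Big\{-\frac{\sqrt{\zeta\log n\log\log n}}{4p^2}\Big\}.$$
The running time is polynomial in $n$ and $m$. Once the codes are computed, training takes time $n^{1+o(1)}$ and each decision takes time $n^{o(1)}$.

More computation gives a much faster rate from the same data.

**Theorem 4.5 (Regret with Unlimited Computation).** There are a constant $c>0$ and a procedure such that $\sup_{\mathcal M}E\operatorname{Reg}(\hat\pi)\le n^{-c}$ for all sufficiently large $n$.

This procedure replaces Algorithm 2 by a search over characters. If $\mathrm P=\mathrm{NP}$, that search could be done in polynomial time. A lower bound matching Theorem 4.4 must therefore rest on a hardness assumption, unless it also separates P from NP. We use the exponential hardness of learning with errors (LWE).

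**Assumption 4.6.** Let $\mathsf q$ be the smallest prime that is at least $N^4$. Draw $\mathbf A\in\mathbb Z_{\mathsf q}^{(N+N^2)\times N}$ and vectors $\mathbf s,\mathbf u$ independently and uniformly. Let $\mathbf e$ have independent entries, each a centered normal variable of variance $N$ rounded to the nearest integer. There is $c_0\in(0,1]$ such that, for all large $N$, no randomized circuit of size $2^{c_0N}$ distinguishes $(\mathbf A,\mathbf{As}+\mathbf e)$ from $(\mathbf A,\mathbf u)$ with advantage $1/2$.

Regev (2009) gave a polynomial-time quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. The best known attacks take exponential time. Our proof uses only the assumption as stated.

For the two lower bounds, take $|\mathcal A|=2$ and $m_0\ge1$, and fix an integer $\beta\ge1$.

**Theorem 4.7 (Optimality in Polynomial Time).** Suppose that Assumption 4.6 holds. For every $C$, there is $C_1=C_1(C,c_0,\beta)$ such that, for all sufficiently large $n$, every procedure with time exponent $C$ satisfies
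$$\sup_{\mathcal M}E\operatorname{Reg}(\hat\pi)\ge\exp\{-C_1\sqrt{\zeta\log n\log\log n}\}.$$
The bound already holds over models with all of the following properties.

1. There is one index, and $m=\lceil\sqrt{\ell_n/\zeta}\rceil$.
2. The state law is known and uniform on a box, with $\lambda_k\asymp e^{-\zeta k}$. Actions are assigned by a fair coin.
3. Completeness holds: $\mathcal Tf(\cdot,a)\in\mathcal G$ whenever $|f|\le1$. The links have partial derivatives bounded by $1$ up to order $\beta$.
4. The margin condition holds with exponent one: $\mu\{|Q^*(\cdot,1)-Q^*(\cdot,0)|\le y\}=O(y)$.

**Theorem 4.8 (Limit of Statistical Query Methods).** For every $C$, there is $C_2=C_2(C,\beta)$ with the following property. For all sufficiently large $n$ and every statistical query procedure with exponent $C$, some model in $\mathcal M$ and some valid rule for answering queries give
$$E\operatorname{Reg}(\hat\pi)\ge\exp\{-C_2\sqrt{\zeta\log n}\}.$$

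These theorems have three consequences.

First, over $\mathcal M$ and under Assumption 4.6, a polynomial regret rate cannot be both uniform in $m$ and attained in polynomial time. This remains so with smooth links, completeness and a margin condition. In terms of accuracy, regret $\epsilon$ needs only $\mathrm{poly}(1/\epsilon)$ observations. Up to polynomial factors in $m$, the optimal running time is
$$\exp\Big\{\Theta\Big(\frac{\log^2(1/\epsilon)}{\zeta\log\log(1/\epsilon)}\Big)\Big\}.$$

Second, the index structure has a real computational benefit, but statistical query methods cannot realize it. Their lower bound has the same order as the minimax error for unstructured Lipschitz regression. It applies to networks with raw inputs, PCA inputs or a learned bottleneck.

Third, about $\sqrt{\ell_n/\zeta}$ principal components are necessary and sufficient for the optimal polynomial-time rate (Appendix D). The choice $\kappa\asymp\log n$ corresponds to unlimited computation.

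## 5 Discussions

We have determined the polynomial-time regret for bottleneck Q-functions under exponential eigenvalue decay. Standard PCA is an adequate first step. The gain over statistical query methods comes from how the scores are processed.

The upper and lower bounds have different constants in the exponent. The constant in the upper bound deteriorates as $\gamma\to1$, and the tuning uses $d$, $\omega$ and $\zeta$.

The results are asymptotic and concern the worst case. The hard links oscillate and depend on $n$, so faster rates may hold for monotone or fixed links. We make no claim that the $\log\log n$ gain is visible at clinical sample sizes.

# Appendix

## A Supplementary Definitions

**Fourier norm.** For $f=\sum_\chi c_\chi\chi$ on a finite abelian group, put $\|f\|_{\rm F}=\sum_\chi|c_\chi|$. Products of characters are characters, so $\|ff'\|_{\rm F}\le\|f\|_{\rm F}\|f'\|_{\rm F}$. Composition with a group homomorphism does not increase this norm.

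**Hard models.** Fix integers $m,\Omega\ge1$. Let $\varrho_k$ be the largest power of two not exceeding $(1-e^{-\zeta})^{1/2}e^{-\zeta k/2}$, and define
$$\varepsilon=(2\pi\sqrt m\,\Omega/\varrho_m)^{-\beta}.\tag{2}$$
Under $\mu$, draw $X$ and $t$ independently and uniformly from $[0,1]^{m_0}$ and $[0,1)^m$, and set $Z_k=\varrho_k(t_k-1/2)$. Then $\|Z\|\le1$ and $\lambda_k=\varrho_k^2/12$, so Assumption 4.1 holds.

For $w\in\mathbb Z^m$ with $\|w\|_\infty\le\Omega$, and for $\xi\in[0,\varepsilon]$, put
$$c_w(t)=\cos(2\pi\langle w,t\rangle),\qquad\Delta(s)=\tfrac12\{x_1-\xi c_w(t)\}.$$
In the model $M(w,\xi)$, the reward is $\pm(1-\gamma)$ with conditional mean $(1-\gamma)a\Delta(s)$. The next state is an independent draw from $\mu$. In the data, $S\sim\mu$ and $A$ is an independent fair bit, so Assumption 4.2 holds with $\omega=2$. Write $M_0$ for the model with $\xi=0$.

For $|f|\le1$, the function $\mathcal Tf$ equals $(1-\gamma)a\Delta(s)$ plus a constant of magnitude at most $\gamma$. It depends on $z$ only through the direction of $\tilde w=(w_k/\varrho_k)_k$. Since $2\pi\|\tilde w\|\le\varepsilon^{-1/\beta}$, its link is $1$-Lipschitz and has partial derivatives bounded by $1$ up to order $\beta$. Also, $\mu(|\Delta|\le y)\le4y$ because $X_1$ is uniform. Hence these models belong to $\mathcal M$, have one index, and satisfy properties 2–4 of Theorem 4.7.

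Define the *gain* of a possibly randomized policy by
$$\Gamma(\pi)=-E_\mu\{\pi(0\mid S)\Delta(S)\}.$$
States are independent over time, so
$$\operatorname{Reg}(\pi)=E(-\Delta)_+-\Gamma(\pi)=\frac{\xi^2}4E(c_w)_+^2-\Gamma(\pi)\ge\frac{\xi^2}{16}-\Gamma(\pi).\tag{3}$$
Here $E(c_w)_+^2$ equals $1/4$ for $w\ne0$ and $1$ for $w=0$. Under $M_0$, every policy has $\Gamma(\pi)\le0$.

## B Detailed Version of the Upper Bound

**Theorem B.1.** Suppose that Assumptions 4.1–4.3 hold and that $p$ is given by (1). For any $\kappa\ge1$, any admissible $q$ and any weak learner with threshold $\alpha^{rp}$, Algorithm 1 satisfies
$$\{E\operatorname{Reg}(\hat\pi)\}^p\le C\Big\{e^{-\zeta\kappa/p}+\Big(\frac{\kappa q}n\Big)^{1/(2p)}+\frac\kappa{\sqrt q}+\sqrt\Xi\Big\},\qquad\Xi=\frac{q\log(2|\mathcal H|)}{n\eta^2}.$$

In this theorem and its supporting lemmas, $C$ denotes constants that depend only on the fixed parameters of $\mathcal M$. None depends on $m$.

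## C Proof of Theorems

### C.1 Proof of Theorem B.1

We use three lemmas, proved in Sections C.5–C.7. Put $\hat P=\hat U\hat U^T$.

**Lemma C.1.** For bounded $f$, we have $\|\mathcal Tf-Q^*\|_p\le(1-\tau)\|f-Q^*\|_p$. If $\pi$ is greedy for $f$, then $\operatorname{Reg}(\pi)\le2\omega\tau^{-1}\|f-Q^*\|_p$.

**Lemma C.2.** Given block $0$, there is $\tilde Q:\mathbb G\to[-H,H]$ with $\|\tilde Q\|_{\rm F}\le|\mathcal A|H\alpha^{-r}$ such that $\delta=\|\tilde Q-Q^*\|_p$ satisfies
$$E\delta\le C\{e^{-\zeta\kappa/p}+(\kappa q/n)^{1/(2p)}+\kappa\alpha\}.$$

**Lemma C.3.** Let $g_k$ be the output of Step 2 in iteration $k$, and let $W_k=(Q_k-\tilde Q)^{p-1}$. That step makes at most $1/(4\eta^2)$ updates, and
$$E\big|E_\sigma\{W_k(g_k-\mathcal TQ_k)\}\big|\le C(\alpha+\sqrt\Xi).$$

Put $D_k=Q_k-\tilde Q$ and $\Phi_k=\|D_k\|_p^p$. We have $|D_k|\le1+H$, and the rounding error in Step 3 is at most $\alpha^2$. Since $p$ is even, Taylor's theorem gives
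$$\Phi_{k+1}\le\Phi_k+p\alpha E_\sigma\{W_k(g_k-Q_k)\}+C\alpha^2.\tag{4}$$

By Lemma C.1 and the triangle inequality,
$$\|\mathcal TQ_k-\tilde Q\|_p\le(1-\tau)\|D_k\|_p+2\delta.$$
Hölder's inequality then gives
$$E_\sigma\{W_k(\mathcal TQ_k-Q_k)\}\le\|D_k\|_p^{p-1}\|\mathcal TQ_k-\tilde Q\|_p-\Phi_k\le-\tau\Phi_k+C\delta.$$
Combining this with (4) and Lemma C.3, we obtain
$$E\Phi_{k+1}\le(1-\tau\alpha)E\Phi_k+C\alpha(E\delta+\alpha+\sqrt\Xi).$$

After $q=\alpha^{-2}$ iterations, the initial term is multiplied by at most $e^{-\tau/\alpha}\le\alpha/\tau$. Therefore
$$E\Phi_q\le C(E\delta+\alpha+\sqrt\Xi).$$
Since $\delta\le1+H$, we also have $\|Q_q-Q^*\|_p^p\le C(\Phi_q+\delta)$. Lemmas C.1 and C.2 and Jensen's inequality complete the proof. ∎

### C.2 Proofs of Theorems 4.4 and 4.5

The following lemma is proved in Section C.8.

**Lemma C.4.** Algorithm 2 is a weak learner with threshold $\theta$ and edge $\theta^{2^L}/2$. Its output class satisfies $\log|\mathcal H|\le L2^b\log(2|\mathbb G|)$.

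*Proof of Theorem 4.4.* The stated parameters give
$$\log q=\zeta\kappa+O(1),\qquad\log|\mathbb G|=\{1/9+o(1)\}\ell_n.$$
It follows that
$$2^b=n^{(4\log2)/9+o(1)},\qquad\log(1/\eta)=O\{(\log n)^{1/4}\sqrt{\ell_n}\}=o(\log n).$$
Since $(4\log2)/9<1/2$ and $q=n^{o(1)}$, we have $\Xi\le n^{-1/2}$ for large $n$.

The second and fourth terms in Theorem B.1 are thus polynomially small. The other two are at most $\kappa e^{-\zeta\kappa/p}$. Hence
$$E\operatorname{Reg}(\hat\pi)\le(C\kappa)^{1/p}e^{-\zeta\kappa/p^2}=\exp\Big[-\{1/3-o(1)\}\frac{\sqrt{\zeta\ell_n}}{p^2}\Big],$$
which implies the stated bound.

The numbers of iterations, updates and trials are all $n^{o(1)}$. One trial takes $(n+2^b)\,\mathrm{polylog}(n)$ operations. To evaluate $Q_k$ at a code, compute $Q_0,\dots,Q_k$ successively at that code. This takes $n^{o(1)}$ operations.

Finite precision suffices throughout. Rounding rewards toward zero with error at most $1/n$ adds $O(1/n)$ to the bound in Lemma C.3. The rounding in Step 3 then keeps all numbers in the iteration at $O(\log n)$ bits. The proof of Lemma C.2 allows an empirical PCA objective error of $1/n$, and the definition of $\bar u$ leaves room for numerical error in the scores. These accuracies are attainable in time polynomial in $n$ and $m$. ∎

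*Proof of Theorem 4.5.* Let $\mathcal H$ consist of $\pm\operatorname{Re}\chi$ and $\pm\operatorname{Im}\chi$ for all characters $\chi$. Exhaustive maximization over $\mathcal H$ is a weak learner with $\eta=\theta/2$.

Let $q$ be the largest power of $4$ not exceeding $n^{1/(2rp+2)}$, and put $\kappa=\lceil\zeta^{-1}\log q\rceil$. Then
$$\Xi=O(q^{rp+1}\log^2n/n)=O(n^{-1/2}\log^2n).$$
Every term in Theorem B.1 is now bounded by a negative power of $n$. ∎

### C.3 Proof of Theorem 4.7

The reduction uses the next lemma, proved in Section C.9.

**Lemma C.5.** Let $n\le2^N$ and $m\le N^2$. Put $j=\lceil N/m\rceil$ and $\Omega=\mathsf q^j$, and define the hard models accordingly. There is a randomized map from an instance of the problem in Assumption 4.6 to $2n$ transitions with the following properties, up to total variation $o(1)$ as $N\to\infty$.

1. A uniform instance gives independent transitions from $M_0$.
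2. An LWE instance gives a mixture, over $\|w\|_\infty\le\Omega$ and $\xi\in[\varepsilon/2,\varepsilon]$, of the laws of independent transitions from $M(w,\xi)$.

Producing $D$ digits of every coordinate takes $n\Omega D\,\mathrm{poly}(N)$ operations.

Choose $C'\ge1$ sufficiently large in terms of $C$, and set
$$N=\lceil C'c_0^{-1}\log_2n\rceil,\qquad m=\lceil\sqrt{\ell_n/\zeta}\rceil.$$
Since $\log\mathsf q=\{4+o(1)\}\log\log n$, we have
$$\log\Omega\le(N/m+1)\log\mathsf q=O(\sqrt{\zeta\ell_n}).$$
Also, $\log(1/\varrho_m)=\zeta m/2+O(1)$. Thus (2) gives, for large $n$,
$$\log(1/\varepsilon)\le C''\sqrt{\zeta\ell_n},\tag{5}$$
where $C''$ depends only on $(C,c_0,\beta)$. In particular, $\Omega$ and $1/\varepsilon$ are $n^{o(1)}$.

Suppose that a procedure with time exponent $C$ has expected regret at most $\varepsilon^2/1280$ on every model in part 2 of the lemma. Given an instance, generate $2n$ transitions and train the procedure on the first $n$. On each remaining transition, draw $\hat A_i\sim\hat\pi(\cdot\mid S_i)$. Using these $n$ transitions, compute
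$$\hat\Gamma=-\frac2{n(1-\gamma)}\sum_i1\{\hat A_i=0\}A_iY_i.$$
Declare the instance to be LWE if $\hat\Gamma>\varepsilon^2/256$.

Under any of the hard models, and conditionally on training, $\hat\Gamma$ has mean $\Gamma(\hat\pi)$ and variance at most $4/n=o(\varepsilon^4)$. Under $M_0$, the gain is nonpositive, so the test accepts with probability $o(1)$.

Under a model in part 2, Markov's inequality gives $\operatorname{Reg}(\hat\pi)\le\varepsilon^2/128$ with probability at least $0.9$. On that event, (3) gives
$$\Gamma(\hat\pi)\ge\varepsilon^2/64-\varepsilon^2/128=\varepsilon^2/128.$$
The test therefore has advantage $0.9-o(1)$.

The procedure can read at most $(nm)^C$ digits of any coordinate. For large $n$, the factors $m$, $\Omega$ and $\mathrm{poly}(N)$ are each at most $n$. With its numerical parameters hard-wired, the test is thus a circuit of size $n^{C'}$, where $C'$ depends only on $C$. Since $n^{C'}\le2^{c_0N}$, this contradicts Assumption 4.6.

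Some hard model must therefore have expected regret above $\varepsilon^2/1280$. The theorem follows from (5). ∎

### C.4 Proof of Theorem 4.8

We use the orthogonality argument of Blum et al. (1994). Take
$$m=\lceil\sqrt{\log n/\zeta}\rceil,\qquad\Omega=\lceil n^{(3C+1)/m}\rceil,$$
and consider $M(w,\varepsilon)$ for $w\in\{1,\dots,\Omega\}^m$. There are at least $n^{3C+1}$ such vectors. The functions $c_w$ are orthogonal in $L^2([0,1)^m)$, each with squared norm $1/2$. All inner products and norms below refer to this space.

For any query, the difference between its means under $M(w,\varepsilon)$ and $M_0$ has the form $\langle\bar f,c_w\rangle$, where $|\bar f|\le1$ and $\bar f$ does not depend on $w$. By Bessel's inequality, this difference exceeds $n^{-C}$ in magnitude for at most $n^{2C}$ vectors $w$.

Answer each query with its mean under $M_0$ whenever that answer is valid, and with its true mean otherwise. Fix the procedure's random seed. For all but $n^{3C}$ vectors $w$, it then returns the same policy $\pi_0$ as under exact answers from $M_0$.

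Put $\phi(t)=E\{\pi_0(0\mid S)\mid t\}$. Because $X_1$ is uniform,
$$E\{\pi_0(0\mid S)X_1\mid t\}\ge\phi(t)^2/2.$$
The gain under $M(w,\varepsilon)$ is therefore at most
$$-\|\phi\|^2/4+\varepsilon\langle\phi,c_w\rangle/2.$$
By Bessel's inequality, $\langle\phi,c_w\rangle^2\le\|\phi\|^2/32$ for all but $16$ vectors. For the others, maximizing over $\|\phi\|$ bounds the gain by $\varepsilon^2/128$. By (3), their regret is at least $7\varepsilon^2/128$.

Averaging over $w$ and the seed shows that some model has expected regret at least $\varepsilon^2/32$. Finally, (2) gives $\log(1/\varepsilon)=O(\sqrt{\zeta\log n})$. ∎

### C.5 Proof of Lemma C.1

This is a change-of-measure argument of the kind used by Munos (2007). Let $\pi'(s)$ maximize $|f-Q^*|(s,a)$ over $a$. Jensen's inequality and Assumption 4.2 give
$$\|\mathcal Tf-Q^*\|_p^p\le\gamma^pE|f-Q^*|^p(S',\pi'(S'))\le\gamma^p\omega\|f-Q^*\|_p^p.$$
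The first claim follows from (1).

Now run the greedy policy $\pi$ from $\mu$. By induction on $h$, Assumption 4.2 bounds the law of $(S_h,\pi''(S_h))$ by $\omega^{h+1}\sigma$, for every deterministic policy $\pi''$. Telescoping the Bellman equation and using greediness, we obtain
$$\begin{aligned}
\operatorname{Reg}(\pi)&=\sum_{h\ge0}\gamma^hE\{V^*(S_h)-Q^*(S_h,\pi(S_h))\}\\
&\le2\sum_{h\ge0}\gamma^hE|f-Q^*|(S_h,\pi'(S_h))\\
&\le2\sum_{h\ge0}\gamma^h\omega^{(h+1)/p}\|f-Q^*\|_p.
\end{aligned}$$
Summing with (1) proves the second claim. ∎

### C.6 Proof of Lemma C.2

First consider one function $f(x,z)=g(x,Bz)$. Extend $g$ to $\mathbb R^r$ by successive reflections in each coordinate. The extension has period $4$ in every coordinate, and it keeps the same bound and Lipschitz constant.

Put $\nu=m_0+\kappa$ and $J=\operatorname{diag}(I_{m_0},B\hat U)$. Then $\|J\|_{\rm op}\le1$ and $Jv(s)=(x,B\hat Pz)$. Let $\bar J$ be the entrywise nearest integer matrix to $q\alpha J/4$, and define
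$$\tilde f(y)=g(4\bar Jy/q),\qquad y\in\mathbb Z_q^\nu.$$
Periodicity makes this well defined.

The function $\tilde f$ factors through the homomorphism $y\mapsto\bar Jy\in\mathbb Z_q^r$. By Parseval's identity and the Cauchy–Schwarz inequality, a function on $\mathbb Z_q^r$ bounded by $H$ has Fourier norm at most $Hq^{r/2}$. Thus $\|\tilde f\|_{\rm F}\le H\alpha^{-r}$, whatever the value of $\kappa$.

The entries of $4\bar J/q-\alpha J$ have magnitude at most $2/q$, and $\|\bar u(s)\|_\infty\le2/\alpha$. Hence
$$\|4\bar J\bar u(s)/q-Jv(s)\|\le4\sqrt r\,\nu\alpha+\sqrt\nu\,\alpha.$$
It follows that
$$|\tilde f(\bar u(s))-f(s)|\le H\|z-\hat Pz\|+5H\sqrt r\,\nu\alpha.\tag{6}$$

The bound $|\tilde f|\le H$, the Fourier norm bound and (6) are preserved under convex combinations. They are also preserved under uniform limits, by passing to a convergent subsequence of functions on the finite group. So each $Q^*(\cdot,a)$ has such an approximation $\tilde f_a$. Set
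$$\tilde Q(y,a')=\sum_{a\in\mathcal A}1\{a'=a\}\tilde f_a(y).$$
The indicator of a point has Fourier norm $1$, which gives the stated bound on $\|\tilde Q\|_{\rm F}$.

It remains to control the PCA residual. We use the standard argument (see Reiss and Wahl, 2020). Let $P$ project onto the leading $\kappa$ eigenvectors of $G$, and let $\hat G$ be the sample matrix. We only need $\operatorname{tr}(\hat P\hat G)\ge\operatorname{tr}(P\hat G)-1/n$. Then
$$E_\sigma\|Z-\hat PZ\|^2\le\sum_{k>\kappa}\lambda_k+\operatorname{tr}\{(P-\hat P)(G-\hat G)\}+1/n.$$
In Hilbert–Schmidt norm, $\|P-\hat P\|\le\sqrt{2\kappa}$ and $E\|G-\hat G\|\le(n')^{-1/2}$. Since $n'\ge n/(4q)$, the expectation of the right side is at most $C(e^{-\zeta\kappa}+\sqrt{\kappa q/n})$.

Finally, $\|Z-\hat PZ\|^p\le\|Z-\hat PZ\|^2$. Taking $L^p(\sigma)$ norms in (6) and applying Jensen's inequality proves the lemma. ∎

### C.7 Proof of Lemma C.3

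At an update, the function $\varphi=Q_k^jh$ satisfies $|\varphi|\le1$ and $P_n\{(R-g)\varphi\}\ge2\eta$. Hence
$$P_n(R-g-2\eta\varphi)^2\le P_n(R-g)^2-4\eta^2.$$
Clipping cannot increase this loss, because $|R|\le1$. The initial loss is at most $1$, so there are at most $T=\lfloor1/(4\eta^2)\rfloor$ updates.

We may assume that $\Xi\le1$, since the remaining claim is otherwise immediate from boundedness. Condition on everything computed before block $k+1$ is used. Then $Q_k$ and $W_k$ are fixed, and $E(R\mid S,A)=\mathcal TQ_k(S,A)$.

There are at most $p(T+1)$ calls to the weak learner. The probability that any of them violates its guarantee is at most $p(T+1)/n\le C\sqrt\Xi$. If none does, termination implies
$$|P_n\{(R-g_k)Q_k^j\chi\}|<2\theta\qquad\text{for all }\chi\text{ and }0\le j<p.$$
Expand
$$W_k=\sum_{j=0}^{p-1}\binom{p-1}jQ_k^j(-\tilde Q)^{p-1-j}.$$
Submultiplicativity of the Fourier norm gives
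$$|P_n\{(R-g_k)W_k\}|\le2\theta(1+\|\tilde Q\|_{\rm F})^{p-1}\le C\alpha^{rp-r(p-1)}\le C\alpha.$$

The output $g_k$ belongs to a set of at most $(p|\mathcal H|+1)^T$ functions. This set is determined by $Q_k$ and does not depend on the current block. Hoeffding's maximal inequality therefore gives
$$E\big|P_n\{(R-g_k)W_k\}-E_\sigma\{(\mathcal TQ_k-g_k)W_k\}\big|\le C\sqrt{\frac{1+T\log(p|\mathcal H|+1)}{n'}}\le C\sqrt\Xi.$$
Adding these bounds proves the lemma. ∎

### C.8 Proof of Lemma C.4

Each of the $L$ tables has at most $2^b$ entries, and each entry is a pivot and a sign. This proves the bound on $|\mathcal H|$.

Fix a character with $|P_n[e\chi(U)]|\ge\theta$. In one trial, put $\Psi_l=P_n[e^l\chi(U^l)]$, and condition on the levels before $l$. Let $w_c$ be the fraction of points in coset $c$. Let $z_c$ be the average of $e_i^{l-1}\chi(U_i^{l-1})$ over those points. Summing over the nonempty cosets, we have
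$$\Psi_{l-1}=\sum_cw_cz_c,\qquad\Psi_l=\sum_cw_cz_c\,\varsigma_l(c)\overline{\chi(y_l(c))}.$$
By construction, $\varsigma_l(c)\overline{\chi(y_l(c))}$ has conditional mean $\overline{z_c}$. Consequently,
$$E(\Psi_l\mid\text{earlier levels})=\sum_cw_c|z_c|^2\ge|\Psi_{l-1}|^2.$$
Thus $E\Psi_l$ is real, and
$$E|\Psi_l|\ge E\Psi_l\ge(E|\Psi_{l-1}|)^2.$$
By induction, $E\Psi_L\ge\theta^{2^L}=2\eta$.

At the last level every $U_i^L$ is zero, so $\Psi_L=P_n[e\,h(U)]$. This is real and at most $1$, so it is at least $\eta$ with probability at least $\eta$. All $\lceil\eta^{-1}\log n\rceil$ trials fail with probability at most $1/n$. ∎

### C.9 Proof of Lemma C.5

The first two steps are standard. They are due to Applebaum et al. (2009) and Regev (2009), respectively, and we include the details.

*Step 1: a short secret.* Split the instance into its first $N$ rows $(\mathbf A_1,\mathbf b_1)$ and its remaining rows $(\mathbf A_2,\mathbf b_2)$. The matrix $\mathbf A_1$ is invertible with probability at least $1-1/(\mathsf q-1)$. On this event, put
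$$\mathbf A'=-\mathbf A_2\mathbf A_1^{-1},\qquad\mathbf b'=\mathbf b_2+\mathbf A'\mathbf b_1.$$
A uniform instance remains uniform. For an LWE instance, $\mathbf b'=\mathbf A'\mathbf e_1+\mathbf e_2$, where $\mathbf A'$ is uniform and independent of $\mathbf e$. With probability $1-o(1)$, we have $\|\mathbf e\|_\infty\le N$. Condition on such an $\mathbf e$.

*Step 2: many independent equations.* Draw $\rho$ uniformly from $\{-1,1\}^{N^2}$, and form $(\mathbf a,y)=(\rho^T\mathbf A',\rho^T\mathbf b')$. In the LWE case,
$$y=\langle\mathbf a,\mathbf e_1\rangle+v\pmod{\mathsf q},\qquad v=\langle\rho,\mathbf e_2\rangle.$$
The integer $v$ is symmetrically distributed, with $|v|\le N^3$.

Let $P_{\mathbf A'}(\mathbf a,v)$ be the mass function of $(\mathbf a,v)$ given $\mathbf A'$, and let $P(v)$ be that of $v$. Two distinct sign vectors give the same $\mathbf a$ with probability $\mathsf q^{-N}$ over $\mathbf A'$. Computing the collision probability gives
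$$E\sum_{\mathbf a,v}\{P_{\mathbf A'}(\mathbf a,v)-\mathsf q^{-N}P(v)\}^2\le2^{-N^2}.$$
There are at most $\mathsf q^{N+1}$ terms. By the Cauchy–Schwarz inequality, the expected total variation distance is at most $(\mathsf q^{N+1}2^{-N^2})^{1/2}$.

Over $2n$ independent draws of $\rho$, the total error is $o(1)$. We may therefore treat the draws as independent, with $\mathbf a$ uniform and independent of $v$. For a uniform instance, the same calculation with $N+1$ columns lets us treat the pairs $(\mathbf a,y)$ as independent and uniform.

*Step 3: packing into $m$ real coordinates.* Arrange $\mathbf a$ and $\mathbf e_1$ in $m\times j$ arrays $(a_{ki})$ and $(s_{ki})$. Pad the first with independent uniform entries and the second with zeros.

Put $K=(\mathsf q+1)/2$, and let
$$F(x)=\sum_{|l|<K}(1-|l|/K)e^{2\pi\mathrm ilx}$$
be the Fejér kernel, so that $0\le F\le\mathsf q$. Given $\mathbf a$, draw $t_1,\dots,t_m$ independently, with $t_k$ having the Riesz-product density
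$$x\longmapsto\prod_{i=1}^jF(\mathsf q^{i-1}x-a_{ki}/\mathsf q),\qquad x\in[0,1).\tag{7}$$
This integrates to one, because $\sum_il_i\mathsf q^{i-1}=0$ with all $|l_i|<K$ forces every $l_i$ to vanish.

For any integer $|s|<K$, orthogonality on $\mathbb Z_{\mathsf q}$ gives
$$\frac1{\mathsf q}\sum_{a\in\mathbb Z_{\mathsf q}}F(x-a/\mathsf q)\,e^{2\pi\mathrm isa/\mathsf q}=(1-|s|/K)\,e^{2\pi\mathrm isx}.\tag{8}$$
Applying (8) with $s=0$ to every factor shows that $t$ is exactly uniform. Applying it with $s=s_{ki}$, and using the independence and symmetry of $v$, gives
$$E\{\cos(2\pi y/\mathsf q)\mid t\}=\vartheta\,c_w(t),$$
where
$$w_k=\sum_{i=1}^js_{ki}\mathsf q^{i-1},\qquad\vartheta=E\cos(2\pi v/\mathsf q)\prod_{k,i}(1-|s_{ki}|/K).$$
We have $\|w\|_\infty\le\mathsf q^j=\Omega$. For large $N$, we also have
$$1\ge\vartheta\ge\cos(2\pi/N)(1-N^2/K)\ge1/2.$$
For a uniform instance, the conditional expectation is zero.

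*Step 4: transitions.* Form $Z$ from $t$. Draw $X$, the fair bit $A$ and $S'\sim\mu$ independently. Then draw $Y\in\{\pm(1-\gamma)\}$ with conditional mean
$$\tfrac12(1-\gamma)A\{X_1-\varepsilon\cos(2\pi y/\mathsf q)\}.$$
The law of a two-valued reward is determined by its mean. By Step 3, the transition has exactly the law of $M(w,\varepsilon\vartheta)$ in the LWE case, and that of $M_0$ in the uniform case. The parameters $(w,\vartheta)$ depend only on $\mathbf e$, so all transitions come from the same model.

*Step 5: cost.* The density (7) is bounded by $\Omega$. Sample from it by rejection from the uniform law, with at most $N^2\Omega$ proposals. The probability of no acceptance is at most $e^{-N^2}$.

Each acceptance probability can be computed to error $2^{-N^2}$ from $\mathrm{poly}(N)$ digits of the proposal. The remaining digits are fair bits. Make all other random choices to the same accuracy. Since $n\Omega\le e^{O(N\log N)}$, the combined total variation error is $o(1)$. The number of operations is $n\Omega D\,\mathrm{poly}(N)$. ∎

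## D Details of Selecting the Number of Principal Components

Theorem 4.4 shows that $\kappa\asymp\sqrt{\ell_n/\zeta}$ components suffice. Under Assumption 4.6, Theorem 4.7 shows that keeping more cannot improve the order of the exponent in polynomial time.

For the converse, consider any policy that depends only on $X$ and the first $\kappa$ population scores. In Appendix A, take $m=\kappa+1$ and $\Omega=\beta=1$, with the coordinate axes as eigenvectors. Let $w$ be the last unit vector.

Under $M(w,\varepsilon)$, the variable $c_w(t)$ has mean zero and is independent of the policy's inputs. Hence $\Gamma(\pi)\le0$. By (2) and (3),
$$\operatorname{Reg}(\pi)\ge\varepsilon^2/16\ge c\,e^{-\zeta\kappa}/(\kappa+1),$$
where $c>0$ depends only on $\zeta$. Attaining the rate of Theorem 4.4 with such a policy therefore requires $\kappa$ to be at least of order $\sqrt{\log n\log\log n/\zeta}$. ∎
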